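# Paying for Precedence: Happened-Before Ordering in Equilibrium under Strictly Convex Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A blockchain prevents front-running if it respects causality, so that a transaction written after seeing another executes after it. But the chain cannot tell who saw what. Chen, Zheng, Li, and Eyal showed that incentives can replace this knowledge when there is a single reward: their protocol makes the later transaction unprofitable, so it is never sent. When second place also pays, as on an exchange, later transactions are sent, and their protocol inverts every pair with positive probability.

We present ENSUE, in which each transaction publicly commits to a lottery over its own fee. A random beacon draws the fees, everyone pays, and the block is sorted by fee. We consider sufficiently many identical risk-neutral participants. Each acts once and can claim one reward from a decreasing, strictly convex sequence. Who observes whom is any partial order with bounded delay, known to the participants but not to the protocol. We prove that a pure equilibrium exists, and that in *every* pure equilibrium the block respects the *entire* happened-before relation with probability one.

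With sequential arrivals the outcome is unique. Each publisher keeps half the gap between her reward and the next, up to a minimum-fee correction for the last. Up to that correction, no mechanism in a broad class of blind mechanisms leaves more total revenue while deterring a last-moving attacker.

## 1. Introduction

Blockchain users are paid for acting first. The first buyer of an underpriced asset gets the best price, and the second gets the next best. Pending transactions are public, so an observer can copy a profitable one and pay to execute ahead of it [3]. This *front-running* violates Lamport's happened-before order [2]. Lamport's clocks do not prevent it, because a sender can lie about what she has seen.

Chen, Zheng, Li, and Eyal [1] proposed enforcing causality through incentives. Their protocol, PRECEDE, orders transactions by a bid-weighted lottery. For a single reward and suitable parameters, it has an equilibrium in which the user bids enough to keep the attacker out.

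In that equilibrium only one transaction competes for the reward, so no causal pair is ever ordered. Once second place is worth more than the minimum fee, no bid keeps the second transaction out. The protocol must then place two real transactions correctly without knowing which came first. Can incentives enforce the happened-before order among transactions that are actually published?

We show that they can. In our model (§3), the participant executed in position $j$ earns $R_j$, and $n$ of these rewards exceed the minimum fee $c$. Participants are identical and risk-neutral, act once, and claim at most one reward. As in [1], the chain is censorship-resistant and has a random beacon.

Our protocol is *ENSUE*, ENforcing Succession through Uncertain fEes (§4). It sorts by descending fee, but a sender specifies a distribution and the beacon draws her fee from it. The protocol does not know the rewards and has no parameter besides $c$.

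The intended behavior resembles a logical clock. A participant who has seen $j-1<n$ publishers draws her fee uniformly from $[R_{j+1},R_j]$, rounded up to $c$ if necessary. These bands do not overlap, so the resulting order is certain. The randomness within each band makes overtaking unprofitable, in any network with causal delivery.

Our main result (§5) shows that rational play forces causal order.

> **Main theorem (informal).** Suppose the rewards are strictly convex, the observation order is commonly known and has bounded delay, and there are enough participants. Then ENSUE has a pure equilibrium. In every pure equilibrium, nobody publishes more than one transaction, and with probability one each transaction executes after all competing transactions its sender had seen.

Strict convexity means that the gaps $R_j-R_{j+1}$ shrink. It holds for a single reward and for equal-sized trades against a constant-product exchange. The theorem fails if convexity is only weak. In a finite population, our equilibrium notion asks only that the last few participants avoid expected losses, while all others best-respond after every history.

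Finally, we determine the cost of this guarantee (§6). With sequential arrivals, participant $j<n$ keeps exactly $(R_j-R_{j+1})/2$, and total revenue is at least $(R_1-c)/2$. No blind mechanism that deters a last-moving attacker leaves more than $R_1/2$, even if it gives up causal order.

In summary, our contributions are:

1. a fee-lottery protocol and a strategy for it under which overtaking never pays;
2. an explicit equilibrium for every known observation order with bounded delay, under convex rewards;
3. a proof that, with strict convexity and enough participants, every pure equilibrium is causal; and
4. a revenue bound for all blind mechanisms, which ENSUE meets to within $c/2$.

## 2. Related Work

The closest work is PRECEDE [1]. We take from it the goal of incentivized causality, the principle of entry deterrence, and the model of the chain. It treats one reward and exhibits one deterring equilibrium of a two-player game. We treat many rewards and partial observation orders, and our guarantee covers all pure equilibria.

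The models also differ in ways that favor [1]. It needs no large population, takes partial payment by losers as given, and proves subgame perfection with repeated bid raising. We charge every drawn fee in full, and for repeated moves we prove only a Nash equilibrium (§5.5).

Other defenses use timing or secrecy. Order-fair consensus aggregates arrival orders at a committee [4], but Feng, Wu, and Liu [5] show that receipt evidence cannot always distinguish a response from an earlier submission. Secure causal broadcast hides contents until their position is fixed and relies on a bound on corrupted nodes [6, 7, 8]. Application-level defenses use commitments [9] or dispute mechanisms [10]. ENSUE uses no arrival times and hides nothing.

Capponi, Cartea, and Drissi [11] model priority fees on an exchange as a simultaneous multi-prize all-pay contest. Our bands make the expected prize at each fee equal to that fee. This is the familiar indifference condition of complete-information all-pay auctions [12, 13], where competition dissipates the bidders' rents.

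That a leader gains by committing to a mixed strategy is also well known [14], including in first-price and all-pay auctions [15, 16]. ENSUE uses the beacon to make such commitments credible, and our analysis concerns many successive or concurrent committers.

Whitmeyer [17] studies contests in which players choose distributions. Earlier movers do better in sequential Tullock contests [18], whereas later movers do better in sequential all-pay auctions with private values [19]. The way our participants occupy and defend bands recalls sequential location with entry deterrence [20].

## 3. Model

We describe the participants (§3.1), their rewards (§3.2), what they observe (§3.3), and our goal (§3.4).

### 3.1 Participants and Blockchain

The participants are $1,2,\dots,N$, where $N$ may be infinite. Each maximizes her *revenue*, which is her expected reward minus her expected fees. We do not separate users from attackers, since anyone may try to overtake those she has seen.

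The ordering protocol collects every transaction published during a window. It then receives an unpredictable beacon value $Q$, orders the transactions, and charges their fees. Each transaction pays at least $c>0$, and fees do not return to any participant.

### 3.2 Rewards

The participants compete for one opportunity, and each has the resources to claim it once. Her first transaction in the block makes the claim. Any others fail and consume no reward.

A *publisher* is a participant who publishes at least one transaction. Her *rank* is her position when the publishers are sorted by their first transactions. Rank $j$ earns $R_j$, where the sequence is nonnegative and nonincreasing, and for some $n\ge1$,
$$R_1>R_2>\dots>R_n>c>R_{n+1}.$$
An infinite rank earns $\lim_j R_j$. The participants know the rewards, and the protocol does not.

Let $\Delta_j=R_j-R_{j+1}$. The rewards are *convex* if $\Delta_1\ge\Delta_2\ge\cdots$. They are *strictly convex* if, in addition, $\Delta_1>\dots>\Delta_{n+1}$.

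The single reward of [1] is the case $(R,0,0,\dots)$. For another example, let each participant spend $d$ in a constant-product pool with reserves $(x,y)$, buying an asset worth $P$ per unit, and let unprofitable trades revert. Then
$$R_j=\max\Big\{0,\ \frac{Pxyd}{(x+(j-1)d)(x+jd)}-d\Big\}.$$
Both sequences are strictly convex.

### 3.3 System Progress

Each participant acts once, by irrevocably publishing a finite and possibly empty set of transactions. We write $i\to j$ if $j$ observes the action of $i$ before acting, and we call $j$ a *descendant* of $i$. Let $\mathrm{past}(j)=\{i:i\to j\}$.

Delivery is causal, so $\to$ is transitive. We number the participants so that $i\to j$ implies $i<j$. The order has *delay* $B$ if $i\to j$ whenever $j>i+B$. Delay $B=0$ describes sequential arrivals, and larger delays allow concurrency.

### 3.4 Goal

We extend the three goals of [1] to many publishers.

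**Definition 1 (Causal Ordering).** For all publishers $i\to j$, with probability one every transaction of $i$ precedes every transaction of $j$.

**Definition 2 (Anti-Spam).** No participant publishes more than one transaction.

**Definition 3 (Profitability).** Every publisher has strictly positive revenue.

If $n\ge2$, a lone publisher cannot deter a last mover, who can pay $c$ and collect at least $R_2$. PRECEDE orders any two transactions either way with positive probability. Its deterrence therefore cannot give Causal Ordering in this setting.

## 4. ENSUE

We give the intuition (§4.1), the protocol (§4.2), and the intended strategy (§4.3). We then show that this strategy deters overtaking (§4.4).

### 4.1 Design Intuition

With deterministic fees, the first publisher must pay $R_1$ to be safe, since any lower fee can be profitably outbid. Randomizing the order makes safety cheaper, but it also mixes her with legitimate successors. We need randomness that affects an overtaker and leaves a successor alone.

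Suppose her fee is uniform on $[R_2,R_1]$. A rival paying $s$ in this range comes first with probability $(s-R_2)/\Delta_1$. The rival's expected reward is exactly $s$, so the attempt gains nothing. A successor who stays below $R_2$ is surely second, and she can defend that position in the same way. The first publisher pays $(R_1+R_2)/2$ on average and keeps $\Delta_1/2$.

### 4.2 Ordering Protocol

A transaction carries an integer *label* and a *fee schedule*, which is any bounded nonincreasing function $\sigma:(0,1)\to[c,\infty)$. Thus it can specify any bounded fee distribution. Let $H$ be a random oracle with values uniform in $(0,1)$.

> **Algorithm 1: ENSUE ordering function**
>
> 1. For each transaction $\mathit{tx}$ with schedule $\sigma$, set its fee to $\sigma(H(\mathit{tx}\,\|\,Q\,\|\,0))$.
> 2. Sort by descending fee. Break ties by descending label, and then by $H(\mathit{tx}\,\|\,Q\,\|\,1)$.
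> 3. Charge every transaction its fee, whether or not it succeeds.

Fees are drawn independently. As in PRECEDE, unrelated transactions do not affect the relative order of competing ones. Labels let a participant win ties against transactions she knows about.

### 4.3 Counting Strategy

For $1\le j\le n$, *band $j$* is the schedule
$$\beta_j(q)=\max\{c,\ R_j-q\Delta_j\}.$$

> **Algorithm 2: Counting strategy**
>
> 1. Let $m$ be the number of publishers observed.
> 2. If $m<n$, publish one transaction in band $m+1$. Otherwise, publish nothing.

A participant in band $j$ who obtains rank $j$ has revenue
$$v_j=\frac{\Delta_j}{2}\quad(j<n),\qquad v_n=\frac{\Delta_n}{2}-\frac{(c-R_{n+1})^2}{2\Delta_n}.\tag{1}$$
All these values are positive. For rewards $(100,60,30,10,0,\dots)$ and $c=1$, they are $20$, $15$, $10$, and $4.95$.

### 4.4 Deterrence in Any Network

A *state* $X$ is a finite set of publishers together with their transactions. Let $S_i$ be the highest fee drawn by publisher $i$. For $s\ge c$, define
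$$M_X(s)=|\{i\in X:S_i>s\}|,\qquad \pi_X(s)=\mathbb E\big[R_{1+M_X(s)}\big]-s.$$
Thus $\pi_X(s)$ is the revenue of a last mover who pays $s$ and wins ties. The state is *closed* if $\pi_X(s)\le0$ for all $s\ge c$, and *open* otherwise.

**Lemma 1 (Bands).** *For $0\le m\le n$, let $\Lambda_m$ be a state with one publisher in each of the bands $1,\dots,m$. Then $\pi_{\Lambda_m}(s)\le0$ for $s\ge\max\{c,R_{m+1}\}$, and $M_{\Lambda_m}(s)=m$ for $c\le s\le R_{m+1}$. In particular, $\Lambda_n$ is closed.*

The next guarantee needs no convexity, no delay bound, and no knowledge of the order $\to$.

**Theorem 1 (Overtaking does not pay).**

*(a) If publishers $i\to j$ both follow the counting strategy, then $i$ precedes $j$.*

*(b) Suppose everyone in $\mathrm{past}(j)$ follows the counting strategy. For each $s\ge c$, either $s$ is below the fee of every publisher in $\mathrm{past}(j)$ with certainty, or the revenue of $j$ conditional on $S_j=s$ is at most zero. This holds whatever the other participants publish.*

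Intuitively, concurrency can only put the observed publishers in higher bands than they would occupy under sequential arrivals, which makes overtaking harder. The proofs of Lemma 1 and Theorem 1 are in Appendix A.

## 5. Game-Theoretic Analysis

Theorem 1 does not show that participants want to defend their positions. One of them might bid low and hope that her successors do too. She might also be pushed into overtaking by a threat from later participants.

We define the game (§5.1), solve the problem of one entrant in an arbitrary state (§5.2), construct an equilibrium (§5.3), and analyze all equilibria (§5.4). Rewards are convex throughout this section.

### 5.1 Game Model

The order $\to$ has delay $B$ and is known to all participants. A *play* assigns an action to every participant. A *history* of $k$ assigns an action to each member of $\mathrm{past}(k)$. A pure *strategy* maps histories to actions. Choosing a fee schedule is a pure action, since the randomness comes from the beacon.

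Given a strategy profile, a history of $k$ and an action of $k$ *induce* a play. The members of $\mathrm{past}(k)$ act as in the history, $k$ takes the given action, and everyone else follows her strategy. So $k$ expects those she has not observed to follow their strategies.

**Definition 4 (Equilibrium).** A pure strategy profile is an *equilibrium* if, for every participant $k$ and every history of $k$:

1. her prescribed action gives her nonnegative revenue in the induced play; and
2. if $k\le N-n-B$, no other action gives her more.

For $N=\infty$, everyone best-responds after every history. If also $B=0$, this is exactly subgame perfection.

For finite $N$, the last $n+B$ participants may behave arbitrarily, even spitefully, provided they avoid expected losses. Results about all equilibria therefore cover all profiles in which everyone best-responds. For finite $N$, we claim existence only in the sense of Definition 4.

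### 5.2 The Value of a State

Define
$$D_X(s)=\mathbb E\big[\Delta_{1+M_X(s)}\big],$$
the expected loss at fee $s$ from having one more publisher ahead. Four facts follow from the definitions.

- **(F1)** Both $\pi_X(s)+s$ and $D_X(s)$ are nondecreasing and right-continuous in $s$. Hence $\pi_X$ and $D_X$ are upper semicontinuous.
- **(F2)** Adding transactions or raising schedules weakly lowers $\pi_X$ and $D_X$.
- **(F3)** If $k\notin X$, then $\pi_{X+k}(s)=\pi_X(s)-\Pr[S_k>s]\,D_X(s)$.
- **(F4)** If $\pi_X(s)\ge0$, then $\Pr[M_X(s)\le n-1]>0$, and hence $D_X(s)>0$.

The first two use that $R_j$ and $\Delta_j$ are nonincreasing. The third uses independence, and the fourth uses $R_{n+1}<c\le s$.

The *value* of $X$ is
$$V(X)=\int_0^1w_X(q)\,dq,\qquad w_X(q)=\max\Big\{0,\ \sup_{s\ge c}\min\{\pi_X(s),\,qD_X(s)\}\Big\}.$$
If $X$ is closed, then $V(X)=0$. If $X$ is open, (F4) gives $w_X(q)>0$ for all $q\in(0,1)$, so $V(X)>0$.

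For an open state, the *guard* against $X$ is a single transaction whose label exceeds all labels in $X$ and whose schedule is
$$\sigma_X(q)=\max\{s\ge c:\pi_X(s)\ge w_X(q)\}.$$

**Lemma 2 (Guard).** *Let $X$ be open. Then $\sigma_X$ is a well-defined fee schedule. Let $p(s)$ be the probability that its fee exceeds $s$.*

*(a) $\pi_X(\sigma_X(q))=w_X(q)>0$ for all $q$.*

*(b) If $p(s)<1$, then $D_X(s)>0$ and $\pi_X(s)\le p(s)D_X(s)$.*

By (a), the guard earns $V(X)$ if nobody outside $X$ precedes her. By (b) and (F3), she is almost surely above every fee that remains profitable after her entry.

The guard generalizes the bands. For $j\le n$, Lemma 1 gives $w_{\Lambda_{j-1}}(q)=\min\{q\Delta_j,R_j-c\}$, so
$$\sigma_{\Lambda_{j-1}}=\beta_j,\qquad V(\Lambda_{j-1})=v_j.\tag{2}$$

The next lemma shows that nobody beats the guard if the final state is closed. Its equality case is what yields causal order.

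**Lemma 3 (Revenue cap).** *Suppose the final state $F$ is closed. For every participant $k$ and every $Y\subseteq F\setminus\{k\}$, her revenue satisfies $u_k\le V(Y)$. If the rewards are strictly convex, $k$ publishes, and $u_k=V(Y)$, then:*

*(a) she publishes exactly one transaction;*

*(b) its schedule satisfies $\pi_Y(\sigma(q))=w_Y(q)\ge0$ for almost all $q$; and*

*(c) she almost surely precedes every other publisher outside $Y$.*

Intuitively, a newcomer who pays the fee $\sigma(q)$ falls behind $k$ with probability at most $q$. The newcomer cannot profit, so $k$ earns at most $qD_Y(\sigma(q))$ at that fee. She also earns at most $\pi_Y(\sigma(q))$. Being outbid by an outsider strictly lowers both bounds. The proofs of Lemmas 2 and 3 are in Appendix B.

### 5.3 Existence of Equilibrium

**Theorem 2 (Existence).** *Let the rewards be convex and let $N\ge n$. For every order with delay $B$, there is an equilibrium in which each participant $j\le n$ publishes one transaction in band $j$ and earns $v_j$, while all others abstain. Its outcome satisfies Causal Ordering, Anti-Spam, and Profitability.*

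For $B=0$, each participant guards against the published state if it is open, and abstains otherwise. Any $n$ successive guards close the state, so Lemma 3 caps every deviation. With concurrency, a participant must also account for others who have not yet seen a deviation. The proof is in Appendix C.

### 5.4 Every Equilibrium Is Causal

In an arbitrary equilibrium, the successors of a guard need not be guards. We must show that she can secure $V(X)$ nonetheless.

Call a fee $s$ *viable* in $X$ if $\pi_X(s)\ge0$. The *depth* of $X$ is the number of its members $i$ such that $\Pr[S_i>s]=1$ for every viable $s$. By (F2), adding publishers never lowers the depth. By (F4), a state of depth at least $n$ has no viable fee and is therefore closed.

**Lemma 4 (Strict guard).** *Let $X$ be open, $k\notin X$, and $\varepsilon\in(0,1)$. Participant $k$ has a one-transaction action such that:*

*(a) $\Pr[S_k>s]=1$ for every fee $s$ viable in $X+k$, so $X+k$ has greater depth than $X$; and*

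*(b) if she almost surely precedes all other publishers outside $X$, her revenue is at least $V(X)-3\varepsilon R_1$.*

The strict guard moves probability $\varepsilon$ to a very high fee, which makes overtaking strictly unprofitable.

Let $K$ be the largest $m$ with $R_1+\dots+R_m\ge mc$. It is finite because $R_{n+1}<c$, and it bounds the number of publishers who can all break even.

**Theorem 3 (Causal order in every equilibrium).** *Let the rewards be strictly convex, let the order have delay $B$, and let*
$$n(K+2B+2)+B\le N\le\infty .$$
*Then the outcome of every equilibrium satisfies Causal Ordering and Anti-Spam, and its final state is closed.*

The proof is by downward induction on depth. A strict guard raises the depth, so by induction her descendants use only viable fees and stay behind her. Hence each participant can secure the value of the state she faces. At most $K$ participants publish, so someone abstains, and the state she faces must have value zero. The final state is therefore closed. Lemma 3 then holds with equality for everyone, which forces causal order. The proofs of Lemma 4, Theorem 3, and the following corollary are in Appendix D.

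**Corollary 1 (Unique sequential outcome).** *Under the hypotheses of Theorem 3 with $B=0$, every equilibrium has the same fee distributions, ranks, and revenues. Participant $j\le n$ uses band $j$, obtains rank $j$, and earns $v_j$. All others abstain.*

Strictness cannot be dropped. Take convex rewards with $n\ge3$ and $\Delta_1=\Delta_2$, and let $B=0$. In the equilibrium of Theorem 2, change the first participant's action to band 2. The resulting state has $D\equiv\Delta_1$ and $\pi(s)=R_1-s$ for $s\ge R_2$, so the guard against it is band 1. The first participant still earns $\Delta_2/2=v_1$. The profile remains an equilibrium, but the first two transactions are inverted.

### 5.5 Repeated Moves

The outcome of Theorem 2 survives when participants can return, as they can in [1].

**Proposition 1 (Repeated moves).** *Let the rewards be convex, $B=0$, and $N\ge2n$. Allow each participant, finitely often after her turn, to add transactions or raise her schedules, including after everyone else has acted. It is a Nash equilibrium for everyone to guard on her turn if the state is open, abstain otherwise, and never return.*

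Later additions cannot reopen a closed state, so the same revenue cap applies. The proof is in Appendix C.

## 6. Optimality of Revenue

We now compare ENSUE with other ordering and payment rules. In a general mechanism, each transaction carries an arbitrary message. The mechanism produces a random order and random fees of finite mean.

**Definition 5 (Blind mechanism).** A mechanism is *blind* if:

- **(B1)** two participants who publish the same messages are exchangeable in the joint distribution of order and fees; and
- **(B2)** adding transactions neither changes the distribution of the relative order of the others nor raises their expected fees.

The first condition says that the mechanism cannot tell a copy from its original. The second says that it does not penalize a transaction for the presence of others, which might be unrelated.

The class contains ENSUE, uniform random ordering, and descending-bid ordering with random ties. It also contains PRECEDE when losers pay a fraction $\gamma\le1$ of their bids. It excludes rules that use arrival times or surcharge conflicts.

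**Theorem 4 (Revenue bound).** *Let the rewards be convex and the mechanism blind. Let $F$ be a finite set of publishers, and suppose a last mover cannot profit by copying the messages of any member. If $r_i$ is the rank of $i\in F$, then*
$$u_i\le\tfrac12\,\mathbb E[\Delta_{r_i}],\qquad\text{and hence}\qquad\sum_{i\in F}u_i\le\frac{R_1}{2}.$$

Intuitively, a copy earns as much as its original, and costs the original one rank half of the time. The proof is in Appendix E.

In a causal outcome with sequential arrivals, the $j$-th publisher therefore keeps at most $\Delta_j/2$. ENSUE attains this bound for every $j<n$. Since $0<c-R_{n+1}<\Delta_n$, Equation (1) also gives
$$\sum_{j=1}^n v_j\ge\frac{R_1-c}{2}.$$
Theorem 4 does not assume causal order. So, among blind mechanisms that deter copying, requiring full causal order costs the participants at most half of one minimum fee in total.

For a single reward, PRECEDE's best revenue is $\gamma R/(1+\gamma)$ [1], which meets the bound at $\gamma=1$. ENSUE gives $R/2-c^2/(2R)$.

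## 7. Conclusion

Incentives can order causally related transactions even when all of them are worth publishing. With strictly convex rewards, a known observation order of bounded delay, and enough identical participants, publicly committed fee lotteries make every pure equilibrium respect happened-before. With sequential arrivals, total revenue is within $c/2$ of the best that a blind deterring mechanism can offer.

Our equilibrium results do not cover mixed strategies or uncertainty about concurrent participants, although Theorem 1 holds without knowledge of the network. Unequal valuations and transactions that claim several opportunities at once are also outside our model.

## References

[1] H. Chen, X. Zheng, J. Li, and I. Eyal. Time is money: Incentivized causal transaction ordering. arXiv:2607.11496, 2026.

[2] L. Lamport. Time, clocks, and the ordering of events in a distributed system. *Communications of the ACM*, 1978.

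[3] P. Daian et al. Flash Boys 2.0. *IEEE S&P*, 2020.

[4] M. Kelkar, F. Zhang, S. Goldfeder, and A. Juels. Order-fairness for Byzantine consensus. *CRYPTO*, 2020.

[5] H. Feng, D. Wu, and J. Liu. Causal overtaking in fair transaction ordering. arXiv:2611.26100, 2026.

[6] M. Reiter and K. Birman. How to securely replicate services. *ACM TOPLAS*, 1994.

[7] C. Cachin, K. Kursawe, F. Petzold, and V. Shoup. Secure and efficient asynchronous broadcast protocols. *CRYPTO*, 2001.

[8] M. Barbaraci and C. Cachin. Byzantine reliable broadcast with causal ordering. arXiv:2609.17074, 2026.

[9] A. Canidio and V. Danos. Commitment against front-running attacks. *Management Science*, 2024.

[10] J. Gans and R. Holden. A Solomonic solution to ownership disputes: An application to blockchain front-running. NBER working paper, 2022.

[11] A. Capponi, Á. Cartea, and F. Drissi. The viability of blockchain markets under discrete clearing and paid priority. arXiv:2605.17425, 2026.

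[12] M. Baye, D. Kovenock, and C. de Vries. The all-pay auction with complete information. *Economic Theory*, 1996.

[13] Y. Barut and D. Kovenock. The symmetric multiple prize all-pay auction with complete information. *European Journal of Political Economy*, 1998.

[14] B. von Stengel and S. Zamir. Leadership games with convex strategy sets. *Games and Economic Behavior*, 2010.

[15] Y. Xu and K. Ligett. Commitment in first-price auctions. *Economic Theory*, 2018.

[16] P. Tang, Z. Wang, and X. Zhang. Optimal commitments in asymmetric auctions with incomplete information. *ACM EC*, 2016.

[17] M. Whitmeyer. Distributional competition. arXiv:2601.22112, 2026.

[18] T. Hinnosaar. Optimal sequential contests. *Theoretical Economics*, 2024.

[19] S. Deng, Q. Fu, Z. Wu, and Y. Zhu. Contests with sequential entry and incomplete information. *Theoretical Economics*, 2024.

[20] E. Prescott and M. Visscher. Sequential location among firms with foresight. *Bell Journal of Economics*, 1977.

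## Appendix A. Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** For $s\ge R_1$, clearly $\pi_{\Lambda_m}(s)\le0$. Now let $s\ge c$ lie in $[R_{j+1},R_j]$ for some $j\le m$. The bands before $j$ exceed $s$, and the bands after $j$ do not. Band $j$ exceeds $s$ with probability $(R_j-s)/\Delta_j$. Hence
$$\pi_{\Lambda_m}(s)=R_j-\Delta_j\cdot\frac{R_j-s}{\Delta_j}-s=0.$$
The second claim holds because bands $1,\dots,m$ always exceed $R_{m+1}$. Finally, $R_{n+1}<c$, so $\Lambda_n$ is closed. ∎

**Proof of Theorem 1.** (a) By transitivity, $j$ observes $i$ and every publisher that $i$ observed. Their bands $a$ and $b$ therefore satisfy $a<b\le n$, and $S_i>R_{a+1}\ge R_b>S_j$.

(b) Let $X$ consist of the $m$ publishers in $\mathrm{past}(j)$, listed by index. By transitivity, the $t$-th of them observed at most $t-1$ publishers, so her band number is at most $t$.

Put $m'=\min\{m,n\}$. The first $m'$ schedules in $X$ are pointwise at least $\beta_1,\dots,\beta_{m'}$, respectively. Since rewards are nonincreasing, $\pi_X\le\pi_{\Lambda_{m'}}$. Lemma 1 gives $\pi_X(s)\le0$ for $s\ge\max\{c,R_{m+1}\}$. The revenue of $j$ conditional on $S_j=s$ is at most $\pi_X(s)$, because further publishers can only worsen her rank.

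In the remaining case, $c\le s<R_{m+1}$. Every member of $X$ has band number at most $m$, so her fee exceeds $s$. ∎

## Appendix B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** We drop the subscript $X$. The function $\min\{\pi,qD\}$ is upper semicontinuous, positive somewhere, and negative for $s>R_1$. It therefore attains its supremum $w(q)>0$ at some point $s_q$.

The set $\{s:\pi(s)\ge w(q)\}$ is compact and contains $s_q$. So $\sigma(q)$ exists and $s_q\le\sigma(q)\le R_1$. Since $w$ is nondecreasing, $\sigma$ is nonincreasing.

(a) If $\pi(\sigma(q))>w(q)$, right-continuity would give a larger $s$ with $\pi(s)\ge w(q)$. This contradicts the definition of $\sigma(q)$.

(b) Take $q\in(p(s),1)$. Since $\sigma$ is nonincreasing, $\sigma(q)\le s$. Then $\pi(s)\le w(q)$, by (a) if $s=\sigma(q)$ and by maximality otherwise. Also $s_q\le s$, so (F1) gives
$$0<w(q)\le qD(s_q)\le qD(s).$$
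Thus $D(s)>0$ and $\pi(s)\le qD(s)$. Let $q$ decrease to $p(s)$. ∎

**Proof of Lemma 3.** If $k$ abstains, then $u_k=0\le V(Y)$. Suppose she publishes $m\ge1$ transactions, and let $G=F\setminus\{k\}$.

*Step 1: The bound.* Let $\sigma$ be a nonincreasing function such that $\sigma(q)$, for uniform $q$, has the distribution of $S_k$. If $m=1$, take her schedule. Then $\Pr[S_k>\sigma(q)]\le q$.

Let $\rho(s)$ be her expected reward conditional on $S_k=s$, minus $s$. Each of her other transactions costs at least $c$, so
$$u_k\le\int_0^1\rho(\sigma(q))\,dq-(m-1)c.$$
Put $s=\sigma(q)$. Everyone with a higher fee precedes her, so $\rho(s)\le\pi_G(s)$. Since $F$ is closed, (F3) gives $\pi_G(s)\le qD_G(s)$. Using (F2),
$$\rho(s)\le\pi_G(s)=\min\{\pi_G(s),qD_G(s)\}\le\min\{\pi_Y(s),qD_Y(s)\}\le w_Y(q).\tag{3}$$
Integrating gives $u_k\le V(Y)-(m-1)c$.

*Step 2: Equality.* Now assume strict convexity and $u_k=V(Y)$. Then $m=1$, which is (a), and (3) is an equality throughout for almost all $q$. Fix such a $q$. Since $\pi_Y(s)\ge w_Y(q)\ge0$, the event $\mathcal E=\{M_Y(s)\le n-1\}$ has positive probability by (F4).

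Suppose some $i\in G\setminus Y$ has $\Pr[S_i>s]>0$. By independence, $\mathcal E\cap\{S_i>s\}$ has positive probability. On this event, $1+M_Y(s)\le n$ and $M_G(s)>M_Y(s)$. Both $R_j$ and $\Delta_j$ decrease strictly from each $j\le n$ to $j+1$. Hence $\pi_G(s)<\pi_Y(s)$ and $D_G(s)<D_Y(s)$, contradicting equality in (3).

It follows that $M_G(s)=M_Y(s)$ almost surely. Therefore $\rho(s)=\pi_Y(s)=w_Y(q)$, which proves (b).

*Step 3: Order.* Suppose that, conditional on $S_k=s$, some $i\in G\setminus Y$ precedes $k$ with positive probability. This event depends only on the draws of $i$ and $k$, so it is independent of $\mathcal E$. When both occur, the rank of $k$ is at least $M_Y(s)+2$, and her reward is strictly below $R_{1+M_Y(s)}$. Her reward never exceeds that quantity. Thus $\rho(s)<\pi_Y(s)$, contradicting Step 2. This proves (c). ∎

## Appendix C. Proofs of Theorem 2 and Proposition 1

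Call a participant a *responder* if she guards against a given state when it is open and abstains otherwise. We use two observations about a sequence of responders, each facing a state that contains the state and the action of the previous one.

- **(G1)** *An earlier guard almost surely precedes a later one.* By Lemma 2(a), every fee $s$ of the later guard is profitable in the state she faces. By (F2), it was profitable just after the earlier guard entered. By Lemma 2(b) and (F3), the earlier guard almost surely exceeds $s$.
- **(G2)** *After $n$ responders, the state is closed.* Suppose a fee $s$ is still profitable. By (F2), it was profitable throughout. So all $n$ responders guarded, and as in (G1), each almost surely exceeds $s$. This contradicts (F4).

Observation (G2) remains true if transactions are added or schedules are raised between or after the responders' moves.

**Proof of Theorem 2.**

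*Step 1: A family of plays.* A *list* $E$ is a finite set of participants with an action for each. Let $C(E)=\{j:E\subseteq\mathrm{past}(j)\}$. By the delay bound, its complement is finite. We define a play $\omega_E$ by induction on $|E|$.

- A member of $E$ takes her listed action.
- A participant $j\notin E\cup C(E)$ acts as in $\omega_{E\cap\mathrm{past}(j)}$, which has a shorter list.
- The members $j$ of $C(E)$ act as responders in index order. Each faces the state $X_j$ consisting of the publishers outside $C(E)$ and the lower-indexed publishers in $C(E)$.

By (G2), $\omega_E$ has finitely many publishers. By construction,
$$\omega_E(j)=\omega_{E\cap\mathrm{past}(j)}(j)\qquad\text{for all }j\notin E.\tag{4}$$

*Step 2: The strategies.* We define the strategies by induction on the index. Given a history of $k$, let $E$ list the members of $\mathrm{past}(k)$ who departed from their strategies, together with their actions. By transitivity, the history determines $E$. Participant $k$ plays $\omega_E(k)$.

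Consider any play whose departures form a finite list $E$. Each $j\notin E$ plays $\omega_{E\cap\mathrm{past}(j)}(j)$. By (4), this play is $\omega_E$.

*Step 3: Optimality.* Fix a history of $k$ with departure list $E$. Her prescribed action induces $\omega_E$, and $k\in C(E)$. Every other publisher is either in $X_k$ or a later guard. By (G1) and Lemma 2(a), she earns $V(X_k)\ge0$.

Now let $k\le N-n-B$. A different action induces $\omega_{E+k}$. The set $C(E+k)$ consists of her descendants, of whom there are at least $n$. By (G2), the final state is closed.

All her descendants lie in $C(E)$ and have higher indices, so none belongs to $X_k$. The members of $X_k$ therefore act as before. Lemma 3 bounds her revenue by $V(X_k)$, so the deviation does not pay.

*Step 4: The outcome.* The equilibrium play is $\omega_\emptyset$. By (2), participant $j\le n$ uses band $j$ and earns $v_j>0$. The state $\Lambda_n$ is closed, so the others abstain. The block lists the publishers by index, which respects $\to$. ∎

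**Proof of Proposition 1.** Suppose only $k$ deviates. Revenue depends only on her final set of transactions, so Lemma 3 applies whenever the final state is closed.

If $k\le n$, participants $k+1,\dots,k+n$ are responders, and the final state is closed by (G2). Taking $Y=\Lambda_{k-1}$ bounds her revenue by $v_k$, which she earns without deviating.

If $k>n$, the final state contains the closed state $\Lambda_n$. Her revenue is at most $V(\Lambda_n)=0$. ∎

## Appendix D. Proofs of Lemma 4, Theorem 3, and Corollary 1

**Proof of Lemma 4.** Use the guard's label and the schedule
$$\sigma(q)=\begin{cases}2R_1,&q\le\varepsilon,\\ \sigma_X(q-\varepsilon),&q>\varepsilon.\end{cases}$$

(a) Let $s$ be viable in $X+k$, so that $s\le R_1$. With $p$ as in Lemma 2, we have $\Pr[S_k>s]=\min\{1,p(s)+\varepsilon\}$. If this were below one, then (F3) and Lemma 2(b) would give
$$\pi_{X+k}(s)=\pi_X(s)-(p(s)+\varepsilon)D_X(s)\le-\varepsilon D_X(s)<0,$$
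a contradiction. So $k$ counts toward the depth of $X+k$, as does everyone who counted toward the depth of $X$.

(b) By Lemma 2(a) and $w_X\le R_1$, her revenue is at least
$$-2\varepsilon R_1+\int_0^{1-\varepsilon}w_X(q)\,dq\ge V(X)-3\varepsilon R_1.\qquad∎$$

**Proof of Theorem 3.** Fix an equilibrium. Add a dummy participant $0$, who abstains and has everyone as a descendant.

A play is *regular after $k$* if everyone outside $\mathrm{past}(k)\cup\{k\}$ follows her strategy. If $k\to j$, such a play is the one induced by the history of $j$ in it and her prescribed action. Definition 4 therefore applies to the revenue $u_j$ in that play.

In a given play, let $Z_k$ be the state of the publishers who are not descendants of $k$, and let $Y_k=Z_k\setminus\{k\}$. Their members have indices at most $k+B$. By transitivity,
$$k\to j\quad\Longrightarrow\quad Z_k\subseteq Y_j.\tag{5}$$

Put $T_n=n+B$ and $T_\ell=T_{\ell+1}+K+2B+1$ for $\ell<n$. Then $T_0=n(K+2B+2)+B\le N$. We prove the following for $\ell=n,n-1,\dots,0$.

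> **Claim $(\ell)$.** Let $k\le N-T_\ell$. Consider a play that is regular after $k$ and in which $Z_k$ has depth at least $\ell$. Then it has finitely many publishers, its final state is closed, and $u_j=V(Y_j)$ for every descendant $j$ of $k$.

*Step 1: Few descendants publish.* Every descendant of $k$ has nonnegative revenue. Any $m$ publishers together earn at most $R_1+\dots+R_m$ and pay at least $mc$. Hence at most $K$ descendants publish, and the final state is finite.

*Step 2: The base case.* Let $\ell=n$. Then $Z_k$ is closed. By (5) and (F2), so are the final state and $Y_j$ for every descendant $j$. Lemma 3 gives $0\le u_j\le V(Y_j)=0$.

For the remaining steps, let $\ell<n$ and assume Claim $(\ell+1)$.

*Step 3: Early descendants secure the value.* We show that
$$u_j\ge V(Y_j)\qquad\text{for every descendant } j\le N-T_{\ell+1}.\tag{6}$$
This is immediate if $Y_j$ is closed. Otherwise, let $j$ switch to a strict guard against $Y_j$ with parameter $\varepsilon$, and consider the induced play.

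That play is regular after $j$. Only $j$ and her descendants can have changed their actions, so its state $Z_j$ equals $Y_j+j$. By (5), $Y_j$ has depth at least $\ell$. By Lemma 4(a), $Y_j+j$ has depth at least $\ell+1$.

Claim $(\ell+1)$ therefore applies to the new play, with $j$ in place of $k$. Let $i$ be a descendant of $j$ who publishes in it. By Lemma 3(a,b), her fee is almost surely viable in her own state $Y_i$. By (5) and (F2), it is also viable in $Y_j+j$. By Lemma 4(a) and independence, $j$ almost surely precedes $i$.

By Lemma 4(b), the switch earns $j$ at least $V(Y_j)-3\varepsilon R_1$. Since $j\le N-n-B$, her prescribed action earns at least as much. Letting $\varepsilon\to0$ proves (6).

*Step 4: The state closes.* Return to the original play. The $K+1$ participants $k+B+1,\dots,k+B+K+1$ are descendants of $k$. By Step 1, one of them, say $a$, abstains. Moreover,
$$a\le N-T_\ell+B+K+1=N-T_{\ell+1}-B.$$
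By (6), $V(Y_a)\le u_a=0$. Hence $Y_a$ is closed, and so is the final state.

*Step 5: Late descendants.* Let $j>N-T_{\ell+1}$ be a descendant of $k$, a case that arises only for finite $N$. Every member of $Y_a$ has index at most $a+B<j$, so $Y_a\subseteq Y_j$. Thus $Y_j$ is closed and $u_j\ge0=V(Y_j)$.

We now have $u_j\ge V(Y_j)$ for all descendants of $k$. The final state is closed, so Lemma 3 gives the reverse inequality. This proves Claim $(\ell)$.

*Step 6: Conclusion.* The equilibrium play is regular after $0$. By Claim $(0)$, its final state is closed and $u_i=V(Y_i)$ for every participant $i$. Lemma 3(a) gives Anti-Spam. The publishers outside $Y_i\cup\{i\}$ are exactly the publishing descendants of $i$, so Lemma 3(c) gives Causal Ordering. ∎

**Proof of Corollary 1.** For $B=0$, the state $Y_j$ consists of the earlier publishers. Let $j\le n$, and suppose inductively that $Y_j$ has the fee distributions of $\Lambda_{j-1}$.

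By Step 6 above and (2), $u_j=v_j>0$, so $j$ publishes. By Lemma 3, she publishes one transaction, and $\pi_{Y_j}(\sigma(q))=w_{Y_j}(q)>0$ almost everywhere. By Lemma 1, $\pi_{Y_j}$ is positive only below $R_j$, where it equals $R_j-s$. Hence, almost everywhere,
$$\sigma(q)=R_j-\min\{q\Delta_j,\ R_j-c\}=\beta_j(q).$$

By Causal Ordering, these participants obtain ranks $1,\dots,n$. A further publisher would earn at most $R_{n+1}-c<0$, so there is none. ∎

## Appendix E. Proof of Theorem 4

Fix $i\in F$, and add a participant $i'$ who copies her messages. In the enlarged block, let $a$ and $a'$ count the members of $F\setminus\{i\}$ ahead of $i$ and of $i'$, respectively. Write $i'\prec i$ if $i'$ precedes $i$.

By (B2), $1+a$ has the distribution of $r_i$, and the expected fees of $i$ do not rise. Her reward in the enlarged block is $R_{1+a}-\Delta_{1+a}\mathbf 1[i'\prec i]$. Her new revenue is therefore at least
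$$u_i-\mathbb E\big[\Delta_{1+a}\mathbf 1[i'\prec i]\big].$$
By (B1), her new revenue equals that of $i'$, which is at most zero. Hence
$$u_i\le\mathbb E\big[\Delta_{1+a}\mathbf 1[i'\prec i]\big].\tag{7}$$

If $i'\prec i$, then $a'\le a$, so convexity gives $\Delta_{1+a}\le\Delta_{1+a'}$. Using (7) and then exchanging $i$ and $i'$ by (B1),
$$u_i\le\mathbb E\big[\Delta_{1+a'}\mathbf 1[i'\prec i]\big]=\mathbb E\big[\Delta_{1+a}\mathbf 1[i\prec i']\big].\tag{8}$$
Adding (7) and (8) gives $2u_i\le\mathbb E[\Delta_{1+a}]=\mathbb E[\Delta_{r_i}]$.

The ranks form a permutation of $1,\dots,|F|$, so
$$\sum_{i\in F}u_i\le\frac12\sum_{j=1}^{|F|}\Delta_j=\frac{R_1-R_{|F|+1}}2\le\frac{R_1}2.\qquad∎$$
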